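# The Worst-Case Backlog of a Quantum Switch with $k$-Party Requests, $k\ge3$, Is $K^{k-o(1)}$ at High Constant Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how short the request queues of a quantum switch can be made. Each of $K$ links produces a Bell pair with probability $p$ per time-slot, and the pair is lost when the slot ends. Swaps succeed with probability $q$, and Poisson requests ask for entanglement among at most $k$ users. Vasantam and Towsley showed that Max-Weight scheduling is throughput optimal in this model. Their drift argument can be made to bound the mean backlog by $O(K^k)$ at any fixed load below one. We show that this exponent cannot be improved when $k\ge3$. There is a load $\rho_k<1$ such that, for all $p,q\in(0,1]$, some switches at that load force every policy to have mean backlog at least $K^{k-o(1)}$ and mean waiting time at least $K^{k-1-o(1)}$. The bound holds whatever the computing power of the policy, and Max-Weight meets it within a constant factor on these switches. We also show that at any fixed positive load, the worst-case optimal backlog exceeds any given power of $K$ once $k$ is a large enough constant.

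## I. Introduction

A quantum switch shares short-lived Bell pairs with its users and joins them into entangled states for the groups that request them. Vasantam and Towsley [1] modeled such a switch as a queueing system in which Bell pairs last one time-slot. They described its capacity region and proved that a Max-Weight policy [2] stabilizes it. Their stated aim is to serve requests quickly, and they propose Max-Weight as a benchmark for other policies.

Throughput cannot be improved beyond [1], but stability leaves the waiting time open. A drift argument bounds it by a multiple of the number of request types that share a link. For requests among $k$ of $K$ users, this number can be of order $K^{k-1}$. In the classical crossbar, which [1] takes as its point of comparison, the corresponding linear bound is far from optimal: a batching policy has logarithmic delay at every fixed load below one [6].

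In this paper we ask whether a better policy can achieve a similar gain in a quantum switch. We show that, in the worst case, it cannot once requests may involve three users.

*Related work:* Later work on quantum switches treats longer-lived qubits [3], [4] and efficient scheduling of two-party requests [5]. These papers concern stability and throughput.

For classical switched networks, Shah, Walton and Zhong [7] bound the backlog in terms of the number of inequalities that describe the capacity region. Their bound, and that of Maguluri and Srikant [8] for Max-Weight, have the optimal order for the crossbar when the load tends to one before the size grows. We instead fix the load and let the switch grow. Shah, Tse and Tsitsiklis [9] rule out low delay for computationally efficient policies in general wireless models, under a complexity assumption. Our bounds need no such assumption and apply to all policies. We know of no earlier unconditional bound showing that requests of bounded size can force waiting times polynomial in $K$ at a fixed load.

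Our examples start from a hypergraph made of many large induced matchings, in the sense of Ruzsa and Szemerédi [11]. Goel, Kapralov and Khanna [12] used induced matchings as an obstruction to sparsification, and they play a related role here. The hypergraph is only a tool for us, and we construct it in the form we need. The construction combines Behrend's spheres [13] (see also [14]), an inner-product test modeled on Fischer et al. [15], and secret sharing as used in private information retrieval [16].

We also use Dinur's assignment testers [17], expander degree reduction [18], the truth-setting gadget for three-dimensional matching [19], and a disperser gadget in the manner of Hazan, Safra and Schwartz [20]. Our treatment of failing links uses a divisibility barrier, a familiar obstruction in hypergraph matching [21].

*Our Contributions:* For independent Poisson arrivals and any common success probabilities $p$ and $q$, we prove the following.

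- For every $k\ge3$ and every sufficiently high fixed load below one, the worst-case optimal backlog is $K^{k-o(1)}$.
- On our examples Max-Weight is within a constant factor of the best policy. When $p=1$, the factor stays bounded as the load tends to one.
- At every fixed positive load, a large enough constant $k$ makes the worst-case optimal backlog exceed any prescribed power of $K$.

Section II describes the model and Section III collects definitions and preliminary facts. Section IV states the results, Section V proves them, and Section VI concludes.

## II. System Model

We use the model of [1] with common success probabilities. There are $K$ links. In each time-slot each link is *live*, meaning that it holds a Bell pair, independently with probability $p\in(0,1]$. We write $\mathbf T(n)$ for the link states in slot $n$.

There are $M$ request types, and type $i$ needs a set $\mathcal L_i$ of links. These sets are distinct. The switch is *$k$-party* if $2\le|\mathcal L_i|\le k$ for all $i$. A type is live if all its links are live. A *matching* is a collection of pairwise disjoint types.

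Let $Q_i(n)$ be the number of waiting type $i$ requests, with $\mathbf Q(0)=\mathbf 0$. In slot $n$ the switch attempts a matching of live types with nonempty queues, and $S_i(n)\in\{0,1\}$ records whether type $i$ is attempted. Each attempt succeeds independently with probability $q\in(0,1]$. If $D_i(n)$ indicates a success, then

$$\mathbf Q(n+1)=\mathbf Q(n)-\mathbf D(n)+\mathbf A(n),$$

where the arrivals $A_i(n)$ are independent Poisson variables with means $\lambda_i$.

A *policy* chooses $\mathbf S(n)$ from $\mathbf T(n)$ and the whole past. It may randomize, know $\boldsymbol\lambda$, and use unlimited computation.

## III. Notation and Preliminary Results

We write $|\mathbf x|$ for the sum of the entries of a nonnegative vector. Let $\Delta$ be the largest number of types that share a link. In a $k$-party switch, $\Delta\le K^{k-1}$.

**Definition 1 (Load).** A *static rule* $\boldsymbol\sigma$ maps the link states, possibly at random, to a matching of live types. Let $\Lambda$ be the set of rate vectors with $\boldsymbol\lambda\le q\,\mathbb E[\boldsymbol\sigma(\mathbf T)]$ for some static rule. This is the closure of the capacity region in [1]. We say that $\boldsymbol\lambda$ has *load at most $\rho$* if $\boldsymbol\lambda\in\rho\Lambda$.

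**Definition 2 (Max-Weight).** This policy attempts a matching of live, nonempty types that maximizes $\sum_iS_i(n)Q_i(n)$.

**Definition 3 (Backlog and waiting time).** The *backlog* of a policy is

$$B=\limsup_{\tau\to\infty}\frac1\tau\sum_{n<\tau}\mathbb E|\mathbf Q(n)|.$$

Following Little's law, its *mean waiting time* is $W=B/|\boldsymbol\lambda|$. We write $B^*$ and $W^*$ for the infima over all policies.

Every attempt uses at least two live links, so $|\boldsymbol\lambda|\le qpK/2$ for $\boldsymbol\lambda\in\Lambda$.

In proving lower bounds we may assume $B<\infty$. Then $\mathbb E|\mathbf Q(\tau)|$ stays bounded along some sequence $\tau\to\infty$. For a bounded process $X$, let $\langle X\rangle$ be the limit of $\tau^{-1}\sum_{n<\tau}\mathbb EX(n)$ along a subsequence of it. We use one subsequence for the finitely many processes that occur. The queue recursion gives

$$q\langle S_i\rangle=\lambda_i. \tag{1}$$

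We use the following form of Dinur's quasi-linear assignment tester [17, Section 9]. It is stated there with constraints over a constant alphabet. Writing each constraint as a bounded number of clauses changes only the constants.

**Fact 1.** There is a constant $\gamma>0$ with the following property. For every satisfiable Boolean circuit of size $s$, counting inputs, there is a CNF formula on its inputs and auxiliary variables, with at most $s(\log s)^{O(1)}$ clauses of bounded width, such that:

- every accepted input extends to a satisfying assignment;
- an assignment whose input part has relative Hamming distance $x$ from the accepted inputs violates at least a fraction $\gamma x$ of the clauses.

**Remark 1.** The classical crossbar is the case $p=q=1$ in which the types are the edges of a complete bipartite graph. There $\Delta=K/2$, yet $W^*=O(\log K/(1-\rho)^2)$ by [6]. A large value of $\Delta$ therefore does not by itself cause long waits.

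## IV. Main Results

We first record what drift arguments give. Part (a) makes the argument of [1] quantitative, and part (b) is the usual argument for maximal schedules, as in [10].

**Theorem 1.** Consider Max-Weight on a $k$-party switch with load at most $\rho<1$.

(a) We have
$$W\le\frac{2k\Delta}{(1-\rho)qp^k},\qquad B\le\frac{kK\Delta}{(1-\rho)p^{k-1}}.$$

(b) If $\rho\le p^{k-1}/(2k)$, then $B\le 3K/p^{k-1}$.

The proof is given in Section V-A. Our main result is that no policy improves on part (a) in general.

**Theorem 2.** For every $k\ge3$ there is $\rho_k<1$ with the following property. For every $p\in(0,1]$ there is a sequence of $k$-party switches, indexed by the large integers $d$, with $K=d^{(1/4+o(1))d}$ and $\Delta=K^{k-1-o(1)}$. For every $q\in(0,1]$ and $\rho\in[\rho_k,1)$, each of them has arrival rates of load at most $\rho$ for which

$$B^*\ge c_0K\Delta,\qquad W^*\ge c_0\Delta,$$

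where $c_0>0$ depends only on $k$ and $p$. If $p=1$, both bounds hold with an extra factor $1/(1-\rho)$.

The proof is given in Section V-B.

**Corollary 1.** Fix $k\ge3$, $p,q\in(0,1]$ and $\rho\in[\rho_k,1)$. Over all $k$-party switches with $K$ links and load at most $\rho$, the supremum of $B^*$ is $K^{k-o(1)}$ and the supremum of $W^*$ is $K^{k-1-o(1)}$.

*Proof.* Theorem 1(a) gives the upper bounds. The logarithms of consecutive sizes in Theorem 2 have ratio tending to one. Adding unused links therefore gives the lower bounds for all large $K$. ∎

For three-party requests, Max-Weight thus has backlog $O(K)$ on every switch at low constant load. At high constant load, some switches force a backlog of $K^{3-o(1)}$ on every policy.

The load $\rho_k$ that our proof gives is close to one. The next theorem shows that no fixed positive load avoids the phenomenon for all request sizes.

**Theorem 3.** For every $\rho\in(0,1)$ and $a>0$ there is $k$ with the following property. For all $p,q\in(0,1]$ there are arbitrarily large $k$-party switches, with arrival rates of load at most $\rho$, for which $\Delta\ge K^a$ and $B^*\ge c_0K\Delta$. Here $c_0>0$ depends only on $\rho$, $a$ and $p$.

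The proof is given in Section V-C.

Both lower bounds have the same mechanism. The traffic is a mixture of many large matchings, which we call *phases*. A policy that keeps up with the arrivals must serve many requests of a single phase together, and it has to wait for them to accumulate. The difficulty is to enforce this with small requests. A request conflicts with at most $k$ members of any matching, and a constant fraction of the capacity is spare.

## V. Proofs

### A. Proof of Theorem 1

(a) Let $h(\mathbf Q)=\max_{\boldsymbol\mu\in\Lambda}\boldsymbol\mu\cdot\mathbf Q$. Under Max-Weight, $\mathbb E[\mathbf D\cdot\mathbf Q\mid\mathbf Q]=h(\mathbf Q)$, whereas $\boldsymbol\lambda\cdot\mathbf Q\le\rho h(\mathbf Q)$. Greedy coloring splits the types into at most $k\Delta$ matchings, so $h(\mathbf Q)\ge qp^k|\mathbf Q|/(k\Delta)$.

We have $\mathbb EA_i^2\le2\lambda_i$. The expected change of $\sum_iQ_i^2$ in one slot is therefore at most

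$$-2(1-\rho)\,\mathbb Eh(\mathbf Q)+2|\boldsymbol\lambda|+\mathbb E|\mathbf D|.$$

Sum over slots, and note that total departures never exceed total arrivals. This gives $2(1-\rho)qp^kB/(k\Delta)\le3|\boldsymbol\lambda|$, from which both bounds follow.

(b) Let $R_j=\sum_{i:\,j\in\mathcal L_i}Q_i$. The arrival rate to $R_j$ is at most $\rho pq$. If $Q_i>0$ and type $i$ is live, Max-Weight attempts some type that meets $\mathcal L_i$. Given $\mathbf Q$, the expected departures from the $R_j$ with $j\in\mathcal L_i$ thus add up to at least $qp^k$. The drift of $\sum_jR_j^2$ is at most

$$2\sum_iQ_i\,(k\rho pq-qp^k)+3pqK\le-qp^k|\mathbf Q|+3pqK.$$

Summing over slots completes the proof. ∎

### B. Proof of Theorem 2

Lemma 1 constructs the phases. Lemmas 2 and 3 add requests that force a scheduler to choose a single phase. Lemma 4 builds a nearly reliable link from unreliable ones. We then bound the queues. Implied constants depend only on $k$ unless stated otherwise, and limits are taken as $d\to\infty$.

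**Lemma 1.** For large $d$ there are a set $V$ of $N=d^{(1/4+o(1))d}$ vertices and $\Phi=N^{k-1-o(1)}$ phases, encoded by $O(\log N)$ bits. Each phase $c$ has a set $U_c\subseteq V$ and a matching of at least $N/(128k)$ edges, each a $k$-subset of $U_c$. Moreover:

(i) no edge of phase $c$ is contained in $U_{c'}$ for $c'\ne c$;

(ii) a circuit of size $N^{1+o(1)}$ accepts exactly the pairs $(c,\mathbf 1_{U_c})$.

*Proof.* **Phases.** Let $m$ be the largest odd integer with $m^4\le d$. Put $I=\{-(m-1)/2,\dots,(m-1)/2\}$ and $w=k^2d$.

At least $m^d/(dm^2+1)$ vectors of $I^d$ have the same Euclidean norm. The number of integer vectors of squared norm at most $4kw$ is at most $e^{4kw}(\sum_{j\in\mathbb Z}e^{-j^2})^d=2^{O(d)}$. A greedy choice therefore gives a set $\mathcal C_0\subseteq I^d$ of $m^d2^{-O(d)}$ vectors of equal norm whose pairwise squared distances exceed $4kw$.

The phases are the vectors $c=(c_2,\dots,c_k)\in\mathcal C_0^{k-1}$, of dimension $d'=(k-1)d$. For $v\in I^d$ let $\varphi_1(v)=-(v,\dots,v)$. For $i\ge2$, let $\varphi_i(v)$ have $v$ in the position of $c_i$ and zeros elsewhere.

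**A short linear hash.** Let $L=\lceil\log^4d\rceil$ and $G=\mathbb Z_{2L+1}$. Split the $d'$ coordinates into $\lceil d'/L\rceil$ blocks of length at most $L$. Using signed binary digits, write $c=\sum_t2^tc^{(t)}$ with $O(\log d)$ vectors $c^{(t)}\in\{0,\pm1\}^{d'}$.

For $x\in G^{d'}$, let $Y(x,c)$ list the inner products modulo $2L+1$ of $x$ with each $c^{(t)}$ on each block. This map is linear in $x$. It takes values in a group $\mathcal Y$ with $\log|\mathcal Y|=o(d/\log^2d)$. For $b\in\{0,\pm1\}^{d'}$ the block inner products lie in $[-L,L]$, so

$$Y(b,c)=Y(b,c')\ \Longrightarrow\ b\cdot c=b\cdot c'\ \text{ over }\mathbb Z. \tag{2}$$

**An equality test.** Let $s=2\lceil9\ln|\mathcal Y|\rceil$. By Hoeffding's inequality and a union bound, there are vectors $z_y\in\{\pm1\}^s$, for $y\in\mathcal Y$, with $|z_y\cdot z_{y'}|\le s/2$ whenever $y\ne y'$.

Let $\mathcal A=\mathbb Z_{2s}^s$, so that $|\mathcal A|=2^{o(d)}$, and let $J=\{0,\dots,s/2-1\}\subset\mathbb Z_{2s}$. For $a\in\mathcal A$,

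$$a\cdot z_{y'}\in J\ \text{ and }\ (a+z_y)\cdot z_{y'}\in J+s\ \Longrightarrow\ y=y'. \tag{3}$$

Indeed, the two conditions place $z_y\cdot z_{y'}$ strictly between $s/2$ and $3s/2$ modulo $2s$.

**Vertices and edges.** Let $\Omega=I^d\times(G^{d'})^2\times\mathcal A^3$, and let $V$ consist of $k$ disjoint copies of $\Omega$, called parts. Then $N=m^d2^{O(d\log\log d)}$, so $N$ and $\Phi$ have the stated sizes.

A vertex $(v,x,x',a,a',a'')$ of part $i$ belongs to $U_c$ if $|\varphi_i(v)\cdot c|\le w$ and, in case $i\le3$, also

$$a\cdot z_{Y(x,c)}\in J,\qquad a'\cdot z_{Y(x',c)}\in J+s.$$

Fix $c$ and a *seed* $(v_1,x_1,x_2,a_1,a_2,a_3)\in\Omega$. For $i\ge2$ define $v_i\in I^d$ by $v_i\equiv v_1+c_i\pmod m$. Then

$$c=\sum_{i=1}^k\varphi_i(v_i)+mb\quad\text{for some }b\in\{0,\pm1\}^{d'}. \tag{4}$$

Put $x_3=b-x_1-x_2$ in $G^{d'}$. For $j=1,2,3$ put $y_j=Y(x_j,c)$ and $a'_j=a_j+z_{y_j}$. The edge of this seed has the vertex

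$$(v_j,\ x_j,\ x_{j+1},\ a_j,\ a'_{j+1},\ a_{j+2})$$

in part $j\le3$, with indices taken cyclically in $\{1,2,3\}$. In part $i\ge4$ it has the vertex $(v_i,x_1,x_2,a_1,a_2,a_3)$.

Given $c$, any one of these vertices determines $v_1$ and $b$, then all the $x_j$, and then all the $a_j$. Different seeds therefore give disjoint edges. The matching of phase $c$ consists of those edges that lie in $U_c$.

**Size of the matching.** For a uniform seed, each $v_i$ is uniform on $I^d$. Hence $\varphi_i(v_i)\cdot c$ has mean zero and variance at most $d(m^2/12)(km/2)^2\le k^2d^2/48$. By Chebyshev's inequality, all $k$ conditions $|\varphi_i(v_i)\cdot c|\le w$ hold with probability at least $1/2$.

Since $a'_j\cdot z_{y_j}=a_j\cdot z_{y_j}+s$, the remaining conditions say that $a_j\cdot z_{y_j}\in J$ for $j=1,2,3$. Given $v_1,x_1,x_2$, this has probability $4^{-3}$. So at least $|\Omega|/128$ edges lie in $U_c$.

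**Property (i).** Suppose that an edge of phase $c$ lies in $U_{c'}$. Its vertices in parts $j$ and $j-1$ give the two conditions of (3), with $a=a_j$, $y=y_j$ and $y'=Y(x_j,c')$. Thus $Y(x_j,c)=Y(x_j,c')$ for $j=1,2,3$. Adding these equations and using (2) gives $b\cdot c=b\cdot c'$. As $c$ and $c'$ have equal norms, (4) yields

$$\tfrac12\|c-c'\|^2=c\cdot(c-c')=\sum_{i=1}^k\varphi_i(v_i)\cdot(c-c')\le2kw.$$

By the choice of $\mathcal C_0$, we have $c=c'$.

**Property (ii).** The conditions $c_i\in\mathcal C_0$ are checked against a table with $|\mathcal C_0|d^{O(1)}\le N^{1+o(1)}$ gates. Membership of one vertex in $U_c$ is computed with $|\mathcal Y|d^{O(1)}=N^{o(1)}$ gates, using a table of the vectors $z_y$. ∎

**Lemma 2.** There is an integer constant $C\ge1$ such that, for large $d$, there exist:

- an even integer $r=N^{1+o(1)}$;
- a CNF formula $\Psi$, some of whose variables are called *ports*;
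- pairwise edge-disjoint matchings $F_1,\dots,F_\Phi$, each consisting of $r$ edges that are $k$-sets of ports.

They have the following properties.

(i) $\Psi$ has at most $Cr$ variables and at most $Cr$ clauses. Each clause has at most $C$ literals, and each variable occurs at most $C$ times.

(ii) For each $c$, some satisfying assignment $\pi_c$ makes all ports covered by $F_c$ true.

(iii) For every assignment that violates $u$ clauses there is a phase $c$ with this property: any family of disjoint edges from phases other than $c$, all of whose ports are true, has at most $Cu$ members.

*Proof.* Apply Fact 1 to the circuit of Lemma 1. This gives a formula $\Psi_0$ with $m_0\le N^{1+o(1)}$ clauses. By repeating the whole list of clauses, we may assume $m_0\ge N$.

Let $R=\lceil m_0/N\rceil$. The ports are the elements of $V\times[R]$. Place one copy of the matching of phase $c$ in each of the $R$ copies of $V$. Discard edges so that all phases have the same even size $r=\Theta(NR)$. Different phases share no edge, by Lemma 1(i).

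Give each occurrence of a variable in $\Psi_0$ its own copy of that variable. Regard the $R$ ports over a vertex as further copies of the input bit of that vertex. Join the copies of each variable by a bounded-degree multigraph in which every set of at most half the vertices has at least as many outgoing edges as elements. Such expanders exist in all sizes. For each edge add two clauses saying that its ends are equal. The resulting formula $\Psi$ satisfies (i) and (ii).

For (iii), give each variable of $\Psi_0$ the majority value of its copies. By expansion, the number of minority copies is at most the number of violated equality clauses. Each minority copy affects at most one clause of $\Psi_0$, so the majority assignment violates at most $u$ clauses of $\Psi_0$.

The circuit has at most $2N$ inputs. By Fact 1, the input part of the majority assignment is within Hamming distance $2Nu/(\gamma m_0)$ of some $(c,\mathbf 1_{U_c})$. Since $R\le2m_0/N$, at most $(1+4/\gamma)u$ true ports lie outside $U_c\times[R]$. By Lemma 1(i), each edge in the family contains one of them. ∎

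We call the edges of $F_1,\dots,F_\Phi$ *data edges*.

**Lemma 3.** The data edges can be extended to a hypergraph on $O(r)$ vertices by adding *guard edges* of size two or three, with $O(1)$ guard edges at each vertex. For some $H=O(r)$, the following hold.

(a) For each $c$, some matching consists of $F_c$ and $H$ guard edges.

(b) Every matching has $H-u$ guard edges for some $u\ge0$. For some $c$, it has $O(u)$ data edges outside $F_c$.

*Proof.* Let $\ell=C+1$. For each variable of $\Psi$ create vertices $\alpha_j,\beta_j,t_j^+,t_j^-$ for $j\in\mathbb Z_\ell$. Add the *true edges* $\{\alpha_j,\beta_j,t_j^-\}$ and the *false edges* $\{\beta_j,\alpha_{j+1},t_j^+\}$. If the variable is a port, identify that port with $t_0^+$.

Give the occurrences of the variable distinct nonzero indices. For each clause create a vertex. For each of its literals, add the pair consisting of that vertex and $t_j^+$ or $t_j^-$, according to the sign and index of the literal. Let $H$ be the number of clauses plus $\ell$ times the number of variables.

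For (a), take all true edges or all false edges of each variable, according to $\pi_c$. Each clause can then take the pair of a satisfied literal, and the ports of $F_c$ remain uncovered.

For (b), a matching has at most one pair per clause and at most $\ell$ triples per variable. If it has $\ell$ triples of a variable, they form a perfect matching of an even cycle on the $\alpha_j$ and $\beta_j$. They are then all true or all false, and we give the variable that value. Call the other variables *broken*, and make them true.

Every port used by a data edge of the matching is now true. A violated clause either has no pair in the matching or contains a broken variable. The broken variables and the clauses without a pair number at most $u$ in total, so at most $\ell u$ clauses are violated. Lemma 2(iii) completes the proof. ∎

Lemma 3 is about vertices that are always available and can be used only once. Replacing a vertex by many failing links restores availability, but it permits multiple use. The next lemma adds requests that absorb all but one of the live links.

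**Lemma 4.** For every $\delta\in(0,1/2)$ there is $t\ge1$ with the following property. For every $p\in(0,1]$ there are a finite set of links, called a *cloud*, a family of *internal* types of size two or three on it, and a static rule for these types. The mean number of live links is at most $t$, and:

(a) with probability at least $1-\delta$, the rule leaves exactly one live link uncovered;

(b) the mean number of live links that it leaves uncovered is at most $1+\delta$;

(c) with probability at least $1-\delta$, no matching of live internal types covers all live links.

For $p=1$ the same holds with $\delta=0$ and $t=1$.

*Proof.* If $p\ge1-\delta$, take one link and no internal types. This also proves the last sentence.

Otherwise choose $g_0=2^b\ge4/\delta$ and a large $\kappa\ge2g_0$. For each nonzero *label* $h\in\mathbb F_2^b$ take $\lceil\kappa/p\rceil$ links. The internal types are the pairs and triples of links whose labels sum to zero. The number $X$ of live links has mean at most $t=g_0(\kappa+1)$.

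Let $\sigma$ be the sum of the labels of the live links. If $\sigma\ne0$, the live links cannot all be covered. Each nontrivial character of $\mathbb F_2^b$ equals $-1$ on $g_0/2$ labels. Also $|1-2p|\le1-2p\delta$, because $p<1-\delta$. Averaging over characters gives

$$\mathbb P(\sigma=0)\le\frac1{g_0}+|1-2p|^{\lceil\kappa/p\rceil g_0/2}\le\frac\delta4+e^{-2\delta\kappa}.$$

Call the state *scarce* if some label has at most $g_0$ live links. By the Chernoff bound, this has probability at most $g_0e^{-\kappa/8}$. In a scarce state the rule selects nothing.

In any other state, the rule first sets aside one live link labeled $\sigma$, if $\sigma\ne0$. The labels that now have an odd number of remaining live links sum to zero. While there are any such labels, pick two of them, $h$ and $h'$, and select a triple labeled $h,h',h+h'$. This keeps the sum zero and reduces the number of odd labels. There are fewer than $g_0$ steps, so no label runs out. The remaining links are then covered by pairs with equal labels.

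Finally, $\mathbb EX^2\le2t^2$, so the Cauchy–Schwarz inequality gives $\mathbb E[X\mathbf 1_{\rm scarce}]\le t(2g_0e^{-\kappa/8})^{1/2}$. Taking $\kappa$ large in terms of $\delta$ alone proves (a), (b) and (c). ∎

We now complete the proof of Theorem 2.

**The switch.** Replace each vertex of the hypergraph in Lemma 3 by its own cloud, with its internal types. The value of $\delta$ is chosen below. Replace each edge $e$ by a *class* of types, namely all sets that take one link from each cloud of $e$.

This is a $k$-party switch. There are $\Phi r$ data edges, and each vertex lies in at most $\Phi$ of them. Hence $K=\Theta(r)$ and $\Delta=\Theta(\Phi)$, with constants that also depend on $p$.

Consider the following static rule. Apply the rule of Lemma 4 in every cloud, and call a cloud *good* if exactly one live link is left. This has probability $g\ge1-\delta$. Choose a phase uniformly and take its matching from Lemma 3(a). For each edge of that matching whose clouds are all good, select the type formed by their leftover links.

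Let $\lambda_i$ be $\rho q$ times the probability that this rule selects type $i$. The load is then at most $\rho$. Each data class receives an independent Poisson stream of rate

$$\nu=\rho qg^k/\Phi.$$

**Every policy stays close to one phase.** Put $\zeta=\delta+(1-\rho)t$. In a given slot, let $S_e$ be the number of attempts in class $e$. Define

$$j_v=\sum_{e\ni v}S_e,\qquad\omega=\sum_v(j_v-1)^+.$$

Discarding at most $\omega$ class attempts leaves a matching of the hypergraph.

Let $X_v$ count the live links of cloud $v$, and let $I_v$ count those used by internal attempts. Let $\chi_v$ indicate that the event in Lemma 4(c) fails. Then $X_v-I_v\ge\max(j_v,1-\chi_v)$, and so

$$X_v-I_v\ge(j_v-1)^++1-\chi_v.$$

By (1), $\langle I_v\rangle$ is $\rho$ times the mean number of links covered by the rule of Lemma 4. Thus $\langle X_v-I_v\rangle\le1+\delta+(1-\rho)t$, while $\langle\chi_v\rangle\le\delta$. It follows that $\langle(j_v-1)^+\rangle\le2\zeta$, and hence $\langle\omega\rangle=O(\zeta r)$.

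By (1) again, the mean number of guard attempts is at least $\rho g^3H$. If the matching left after discarding has $H-u$ guard edges, then

$$\langle u\rangle\le(1-\rho g^3)H+\langle\omega\rangle=O(\zeta r).$$

Let $c(n)$ be the phase that Lemma 3(b) gives in slot $n$. The number $S_{\rm out}$ of data attempts outside $F_{c(n)}$ is at most $O(u)+\omega$. Let $S_{\rm data}$ count all data attempts, so that $\langle S_{\rm data}\rangle=\rho g^kr$. Define

$$\Gamma=\sum_{e\text{ data}}\bigl|S_e-\mathbf 1\{e\in F_{c(n)}\}\bigr|=r-S_{\rm data}+2S_{\rm out}+2\sum_{e\in F_{c(n)}}(S_e-1)^+.$$

The last sum is at most $\omega$, because the edges of $F_{c(n)}$ are disjoint. Therefore, for a constant $C_1\ge1$ depending only on $k$,

$$\langle\Gamma\rangle\le\eta r\quad\text{and}\quad1-\rho g^k\le\eta,\qquad\text{where }\eta=C_1\zeta. \tag{5}$$

Choose $\delta=1/(32C_1)$ and, with the corresponding $t$, put $\rho_k=1-1/(32C_1t)$. Neither depends on $p$ or $q$. For $\rho\ge\rho_k$ we have $\eta\le1/16$. When $p=1$ we use $\delta=0$ and $t=1$ instead, so that $\eta=C_1(1-\rho)\le1/16$.

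**Queues that are served together drift apart.** Pair up the edges within each $F_c$, which gives $\Phi r/2$ pairs. For a pair $\{e,e'\}$, let $Y(n)$ be the number of waiting requests in class $e$ minus the number in class $e'$.

Let $L=\lfloor1/(16\eta)\rfloor\ge1$. Define $f(y)=y^2/(2L)$ for $|y|\le L$ and $f(y)=|y|-L/2$ otherwise. This function is convex and 1-Lipschitz. Its second difference is $1/L$ at integers with $|y|<L$.

The difference $\xi$ between the arrivals to the two classes is symmetric and independent of $Y(n)$. For large $d$, we have $\mathbb P(\xi=1)\ge\nu e^{-2\nu}\ge\nu/2$. Given the past, the attempts and the arrivals, the difference between the departures has mean $q(S_e-S_{e'})$. Jensen's inequality and the Lipschitz bound give

$$\begin{aligned}\mathbb Ef(Y(n+1))&\ge\mathbb Ef(Y(n)+\xi)-q\,\mathbb E|S_e-S_{e'}|\\&\ge\mathbb Ef(Y(n))+\frac{\nu}{2L}\,\mathbb P(|Y(n)|<L)-q\,\mathbb E|S_e-S_{e'}|.\end{aligned}$$

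Average over $n<\tau$. The boundary term vanishes in the limit because $f(Y(\tau))\le|\mathbf Q(\tau)|$.

The two members of a pair belong to the same phase, so the sum of $|S_e-S_{e'}|$ over all pairs is at most $\Gamma$. By (5) we have $\nu\ge q/(2\Phi)$, and the average number of pairs with $|Y|<L$ is at most

$$\frac{2Lq\eta r}{\nu}\le4L\eta\,\Phi r\le\frac{\Phi r}{4}.$$

On average, at least $\Phi r/4$ pairs therefore hold $L$ or more requests each. Hence every policy has

$$B\ge\frac{L\Phi r}{4}\ge\frac{\Phi r}{128\eta}.$$

Since $K\Delta=\Theta(\Phi r)$ and $W\ge B/K$, this proves the theorem, including the case $p=1$. ∎

### C. Proof of Theorem 3

At low load the guard edges are ineffective, because a policy can leave them out in most slots. We therefore attach the consistency checks to the data edges themselves.

Apply Lemma 2 with $k_0=\lceil a\rceil+2$ in place of $k$, and put $\theta=\rho/8$. Constants may now depend on $a$ and $\rho$.

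**Lemma 5.** There is a hypergraph on $O(r)$ vertices, with edges of size at most a constant $k_1$, that is the union of edge-disjoint matchings $E_1,\dots,E_\Phi$ of size $r$. For every matching of it there is a phase $c$ such that at most $\theta r$ of its edges lie outside $E_c$.

*Proof.* Number the edges of $F_c$ as $f_{c,1},\dots,f_{c,r}$, and put $\delta_0=\theta/(2C^2)$. Give each *position* $j\in[r]$ a list of $\ell$ clauses of $\Psi$, chosen independently and uniformly.

For a large constant $\ell$ we have $2^{Cr}2^r(1-\delta_0)^{\ell\theta r/2}<1$. By a union bound over assignments and sets of positions, we can fix lists with the following property. An assignment that violates more than a fraction $\delta_0$ of the clauses satisfies the entire lists of fewer than $\theta r/2$ positions.

Give a variable $x$ one *site* for each position whose list mentions it, and one more site if it is a port. Let $n_x$ be its number of sites, so that $\sum_xn_x\le C(\ell+1)r$. Put $\beta=\theta/(2C(\ell+1))$ and $b=\lceil2/\beta^2\rceil$.

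For each $x$ with $n_x\ge1$, take a $b$-regular bipartite multigraph between two copies of its sites, called side 0 and side 1. We require that any two sets on opposite sides, each larger than $\beta n_x$, are joined by an edge. A union of $b$ random perfect matchings has this property with positive probability, because $4^{n_x}e^{-b\beta^2n_x}<1$. The *block* of a site on a given side is the set of $b$ multigraph edges at that vertex.

The vertices of our hypergraph are the positions, the ports, and the edges of these multigraphs. The hyperedge $e_{c,j}$ consists of:

- the position $j$ and the ports in $f_{c,j}$;
- for each variable $x$ in the list of $j$, the block of its site for $j$ on side $\pi_c(x)$;
- for each port in $f_{c,j}$, the block of its extra site on side 1.

These hyperedges have bounded size, and they are distinct because the $f_{c,j}$ are distinct. For fixed $c$, all blocks used for a variable $x$ belong to different sites on side $\pi_c(x)$. Hence $E_c=\{e_{c,j}:j\in[r]\}$ is a matching.

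Now take any matching. For each $x$, it uses at most $\beta n_x$ blocks on one of the two sides, since otherwise two of its hyperedges would intersect. Discard the hyperedges that use that side, and give $x$ the value of the other side. Variables with no sites receive any value. At most $\theta r/2$ hyperedges are discarded.

The remaining hyperedges have distinct positions and disjoint sets of ports. The assignment satisfies their lists and makes their ports true. If it violates more than a fraction $\delta_0$ of the clauses, fewer than $\theta r/2$ hyperedges remain. Otherwise it violates at most $\delta_0Cr$ clauses. By Lemma 2(iii), at most $C^2\delta_0r=\theta r/2$ of the remaining hyperedges then lie outside some $E_c$. ∎

**The switch.** Replace each vertex by a cloud of $\lceil3s/(2p)\rceil$ links, with no internal types. The class of an edge consists of all types that take exactly $s$ links from each of its clouds.

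The number $X$ of live links in a cloud has mean in $[3s/2,3s/2+1]$ and variance at most its mean. Chebyshev's inequality and the Cauchy–Schwarz inequality give, uniformly in $p$,

$$\mathbb P(X<s)=O(1/s),\qquad\mathbb E(\lfloor X/s\rfloor-1)^+=O(s^{-1/2}).$$

Define $j_v$ and $\omega$ as in Section V-B, and note that $j_v\le\lfloor X_v/s\rfloor$. We can therefore fix $s$, independently of $p$, so that $\mathbb P(X<s)\le1/(2k_1)$ and $\mathbb E\omega\le\theta r$ under every policy.

Put $k=sk_1$. As before, $K=\Theta(r)$ and $\Delta=\Theta(\Phi)$, with constants that also depend on $p$. In particular, $\Delta\ge K^a$ for large $d$.

Consider the static rule that chooses $c$ uniformly and, for each edge of $E_c$ whose clouds all have at least $s$ live links, selects a live type of its class. Each edge of $E_c$ qualifies with probability at least $1/2$. Thin the selections independently so that this probability is exactly $1/2$.

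Let $\lambda_i$ be $\rho q$ times the probability that type $i$ is selected. The load is at most $\rho$, and each phase has total arrival rate $\nu=\rho qr/(2\Phi)$.

**The backlog.** Let $Z_c$, $S_c$, $D_c$ and $A_c$ count the waiting requests, attempts, departures and arrivals of phase $c$. Lemma 5 gives $\max_cS_c\ge\sum_cS_c-\omega-\theta r$. By (1),

$$\langle\max_cS_c\rangle\ge\rho r/2-2\theta r=\rho r/4.$$

Jensen's inequality then gives $\langle\sum_cS_c^2\rangle\ge\rho^2r^2/16$.

Since $D_c\le S_c\le Z_c$, we have

$$(Z_c-D_c+A_c)^2-Z_c^2\le-S_cD_c+2Z_cA_c+A_c^2.$$

Take expectations, using $\mathbb E[S_cD_c]=q\,\mathbb ES_c^2$, and sum over phases and slots. The queues start empty, so

$$\frac{q\rho^2r^2}{16}\le2\nu B+\Phi(\nu+\nu^2).$$

For large $d$ the last term is at most $q\rho^2r^2/32$. Thus $B\ge\rho\Phi r/32$ under every policy, which completes the proof. ∎

## VI. Conclusions

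For $k\ge3$ and sufficiently high fixed load, we have determined the exponent of the worst-case optimal backlog of a $k$-party quantum switch, for all common link and swap success probabilities. It equals the exponent that the drift argument gives for the Max-Weight policy of [1]. A guarantee with a smaller exponent must therefore restrict the request types, the traffic or the load, or change the physical model.

Our switches are specially constructed and very large, and the results say nothing about typical traffic. The proof does not cover $k=2$. We have not determined the least load at which the exponent $k$ appears, which Theorems 1(b) and 2 place between two constants. At an arbitrary fixed load, Theorem 3 gives exponents that grow without bound in $k$, but it does not give their exact growth.
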